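# A DIOPHANTINE LIMIT ON PARETO APPROXIMATION AND HILL ESTIMATION FOR FINITE-VALUED KESTEN MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how fast the whitened increments of a Gaussian Kesten recurrence, a proposed surrogate for residual-stream jumps in transformers, approach their Pareto tail. The multiplier takes $m\ge2$ values with non-arithmetic logarithms. For almost every admissible choice of their probabilities, we determine the supremum $\Lambda$ of the constants $\beta\ge0$ for which the relative error at level $x$ is $O(\exp\{-\beta(\log x)^{(m-1)/(m+1)}\})$. This constant is explicit and finite. It is positive exactly when the ratios of the logarithms are badly approximable. For two values, the exceptional probabilities have Hausdorff dimension zero. Outside the exceptional set, second-order regular variation fails, and $\Lambda$ also limits the Hill estimator pooled over independent traces of fixed length: no deterministic intermediate sequence of order-statistic counts with bounded increments achieves a polynomial rate. The main step is a polynomial lower bound on Mellin residues that depend on the unknown stationary law.

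## 1 INTRODUCTION

A recurrence that usually contracts and occasionally expands can have a power-law tail. Anonymous (2027), cited below as [A], uses this mechanism to model large residual-stream increments in reasoning traces. Theorem 4 of [A] gives $\mathbb P(Z>x)\sim Cx^{-\alpha}$ for the increment norm, and the worked example is a multiplier with two values. Theorem 5 of [A] shows that the pooled Hill estimator is consistent, and Theorem 6 gives a normal limit under second-order regular variation. This leaves a question: *if the surrogate is exactly right, how quickly does its tail become Pareto, and how accurately can the Hill estimator recover the index?*

For finite-valued multipliers the answer depends on Diophantine approximation. Simultaneous rational approximations to the ratios of the log-multipliers produce complex roots of $\mathbb Ea^s=1$ close to the line $\operatorname{Re}s=\alpha$. Each root can contribute a slowly decaying oscillation to the tail, while the Gaussian innovations damp high frequencies. With two values, these effects balance at the scale $\exp\{-\Lambda(\log x)^{1/3}\}$.

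The same balance is known in the analysis of digital trees (Flajolet et al., 2010), where the amplitudes of the oscillations are explicit. Here they are oscillatory integrals against a stationary law with no known closed form. Such integrals can vanish: Kevei (2017) constructs arithmetic perpetuities in which every oscillation cancels. A sharp lower bound also needs more than non-vanishing, since the amplitudes must be controlled along the sparse sequence of best approximations. We obtain this control by making the probabilities complex.

**Contributions.** For a non-arithmetic, finite-valued multiplier and almost all admissible probabilities, we prove the following.

- The exact decay constant of the remainder in Theorem 4 of [A], for whitened increments (Section 3.1).
- Failure of the second-order hypothesis in Theorem 6 of [A], and a lower bound by a power of $1/\log x$, at arbitrarily large levels, for the remainder of the underlying perpetuity (Section 3.2).
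- Bounds with the same constant for the pooled Hill estimator, over deterministic order-statistic counts with bounded increments (Section 4).

The upper bounds hold for all admissible probabilities.

## 2 MODEL AND EVALUATION TARGET

**The surrogate.** Fix $0<\rho_1<\dots<\rho_m$ with $\rho_1<1<\rho_m$, and put $\ell_j=\log\rho_j$. We assume throughout that some ratio $\ell_j/\ell_1$ is irrational. The admissible probabilities form the set

$$\mathcal P=\Big\{p:\ p_j>0,\ \sum_jp_j=1,\ \sum_jp_j\ell_j<0\Big\}.$$

Let $(a_t)$ and $(B_t)$ be independent i.i.d. sequences, with $\mathbb P(a_t=\rho_j)=p_j$ and $B_t\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, $\Sigma\succ0$. We consider the stationary solution and its whitened increments,

$$E_t=a_tE_{t-1}+B_t,\qquad Z_t=\|\Sigma^{-1/2}(E_t-E_{t-1})\|_2. \tag{1}$$

This is the surrogate of [A] with a constant reference trajectory and population whitening. Write $\psi(s)=\sum_jp_j\rho_j^s$, and let $\alpha$ be the positive root of $\psi=1$. Put $\tilde p_j=p_j\rho_j^\alpha$ and $\mu=\psi'(\alpha)=\sum_j\tilde p_j\ell_j>0$.

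**First-order tails.** Conditioning on the multipliers, as in Appendix A.3 of [A], gives

$$Z\overset d=\chi\sqrt S,\qquad S=1+(a-1)^2R,\qquad R=1+a_1^2+a_1^2a_2^2+\cdots, \tag{2}$$

where $a,R,\chi$ are independent and $\chi$ is the norm of a standard Gaussian vector in $\mathbb R^d$. By the Kesten–Goldie theorem (Kesten, 1973; Goldie, 1991) and Theorem 4(i) of [A], there are $C_R,C_Z>0$ with

$$\mathbb P(R>x)\sim C_Rx^{-\alpha/2},\qquad \mathbb P(Z>x)\sim C_Zx^{-\alpha}. \tag{3}$$

**The remainder.** Our target is $\Delta(u)=e^{\alpha u}\mathbb P(Z>e^u)-C_Z$. Set $\nu=2/(m-1)$ and $\vartheta=1/(1+\nu)=(m-1)/(m+1)$. The *decay constant* of a bounded function $f$ is

$$\operatorname{dec}(f)=\liminf_{u\to\infty}u^{-\vartheta}\log\frac1{|f(u)|}.$$

It is the supremum of the $\beta\ge0$ with $f(u)=O(e^{-\beta u^\vartheta})$. A relative error $O(x^{-\varepsilon})$ in the tail of $Z$ would give $\operatorname{dec}(\Delta)=\infty$.

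## 3 DISTANCE FROM THE PARETO LIMIT

### 3.1 THE DECAY CONSTANT

For $n\ge1$ let $y_n=2\pi n/|\ell_1|$. Let $\varphi_n\in(-\pi,\pi]^m$ be the vector $(y_n\ell_j)_j$ reduced modulo $2\pi$, whose first coordinate is zero. Define

$$Q(\varphi)=\frac1{2\mu}\sum_j\tilde p_j\Big(\varphi_j-\frac{\ell_j\bar\varphi}{\mu}\Big)^2,\qquad \bar\varphi=\sum_j\tilde p_j\varphi_j,\qquad \kappa_*=\liminf_{n\to\infty}y_n^\nu Q(\varphi_n). \tag{4}$$

The form $Q$ vanishes only on multiples of $(\ell_j)$, so it is positive definite on vectors with first coordinate zero. Dirichlet's theorem gives $|\varphi_n|=O(n^{-1/(m-1)})$ along a subsequence, so $\kappa_*<\infty$. Moreover, $\kappa_*>0$ exactly when $\liminf n^{1/(m-1)}|\varphi_n|>0$, that is, when $(\ell_j/\ell_1)_{j\ge2}$ is *badly approximable*. Such vectors exist in every dimension (Schmidt, 1980). Finally, put

$$\Lambda_\kappa=\inf_{t>0}\frac{\pi/4+\kappa t}{t^\vartheta}=\Big(\frac{\pi}{4(1-\vartheta)}\Big)^{1-\vartheta}\Big(\frac\kappa\vartheta\Big)^\vartheta,\qquad \Lambda=\Lambda_{\kappa_*}. \tag{5}$$

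**Theorem 1** (Exact decay constant)**.** *In the setting of Section 2:*

*(i) For every $p\in\mathcal P$, $\operatorname{dec}(\Delta)\ge\Lambda$.*

*(ii) There is a set $\mathcal E\subset\mathcal P$ of $(m-1)$-dimensional Lebesgue measure zero, depending only on $\rho_1,\dots,\rho_m$, such that $\operatorname{dec}(\Delta)=\Lambda$ for $p\in\mathcal P\setminus\mathcal E$. If $m=2$, then $\mathcal E$ has Hausdorff dimension zero.*

The constant does not depend on $d$. For the example in [A] it has a closed form.

**Corollary 2** (Two-point multiplier)**.** *Let $m=2$, $\omega=\ell_2/|\ell_1|$ and $\mathfrak l(\omega)=\liminf_n n\operatorname{dist}(n\omega,\mathbb Z)$. For $p\in\mathcal P\setminus\mathcal E$,*

$$\liminf_{x\to\infty}\frac{-\log|x^\alpha\mathbb P(Z>x)-C_Z|}{(\log x)^{1/3}}=\frac{3\pi^2}{2\mu}\big(\tilde p_1\tilde p_2\,\mathfrak l(\omega)^2\big)^{1/3}. \tag{6}$$

By Hurwitz's theorem, $\mathfrak l(\omega)\le1/\sqrt5$, with equality at the golden ratio. Thus even the most favorable ratio leaves a remainder that exceeds every negative power of $x$ at arbitrarily large levels. For almost every $\omega$ the right side of (6) is zero.

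### 3.2 OSCILLATION AND THE UNSMOOTHED PERPETUITY

**Theorem 3** (Oscillation and a logarithmic lower bound)**.** *Let $p\in\mathcal P\setminus\mathcal E$.*

*(i) The function $\Delta$ takes both signs at arbitrarily large arguments. If $\mathbb P(Z>U(t))=1/t$, there is no function $A$ for which $\{U(2t)/U(t)-2^{1/\alpha}\}/A(t)$ has a finite nonzero limit. Hence second-order regular variation fails for every second-order index, including zero.*

*(ii) For some $M<\infty$,*

$$\limsup_{x\to\infty}\,(\log x)^M\,\big|x^{\alpha/2}\mathbb P(R>x)-C_R\big|=\infty .$$

Part (i) shows that Theorem 6 of [A] does not apply to these instances of its surrogate. Part (ii) concerns the classical equation $R\overset d=1+a^2R$ and involves no Gaussian noise.

### 3.3 WHY THE OSCILLATIONS DO NOT CANCEL

With two values, the equation $\psi(s)=1$ is linear in the probability. Solving for that probability turns the amplitudes at all roots, for all probabilities, into values of one analytic function of $s$. After an affine change of the state, the factor that depends on the stationary law tends to one exponentially fast as $\operatorname{Re}s\to\infty$. It also grows very slowly in the imaginary direction. These two facts prevent it from being uniformly small near any given height. Potential theory then carries the lower bound back to real probabilities (Proposition 8, Appendix A.2).

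## 4 TAIL ESTIMATION WITH POOLED TRACES

Fix $L$, and pool $N$ increments from $N/L$ independent copies of the stationary trace $(Z_1,\dots,Z_L)$. The Hill estimator on the descending order statistics is $\hat\gamma_k=k^{-1}\sum_{i\le k}\log(Z_{(i)}/Z_{(k+1)})$. Put

$$\epsilon_N(\beta)=\exp\{-\beta(\alpha^{-1}\log N)^\vartheta\}.$$

**Theorem 4** (Rate of the pooled Hill estimator)**.**

*(i) If $p\in\mathcal P$ and $0<\beta<\Lambda$, then $k_N=\lceil\epsilon_N(\beta)^{-2}\rceil$ gives $\hat\gamma_{k_N}-1/\alpha=O_{\mathbb P}(\epsilon_N(\beta))$.*

*(ii) Let $p\in\mathcal P\setminus\mathcal E$ and $\beta>\Lambda$. For every deterministic sequence with $k_N\to\infty$, $k_N/N\to0$ and $\sup_N|k_{N+L}-k_N|<\infty$,*

$$\limsup_{N\to\infty}\mathbb P\big(|\hat\gamma_{k_N}-1/\alpha|>\epsilon_N(\beta)\big)=1 .$$

The sequence in (ii) may depend on the true law. The increment condition covers $\lfloor N^b\rfloor$ for $0<b<1$, powers of $\log N$, and the choice in (i). It excludes sequences that jump between zeros of the oscillating bias. The lower bound already holds for $L=1$, so it is not caused by within-trace dependence.

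Smoothing the threshold over a growing logarithmic window avoids the obstruction. Let $\Phi$ be the standard normal distribution function.

**Proposition 5** (A smoothed estimator)**.** *Let $p\in\mathcal P$, and let $\bar\alpha\ge\alpha$ be known. Put $u=(\log N)/(2\bar\alpha)$, $v=u/(2\bar\alpha)$ and $\hat P(x)=N^{-1}\sum_{i\le N}\Phi((\log Z_{(i)}-x)/\sqrt v)$. For some $c>0$ depending on the law and on $\bar\alpha$,*

$$\log\{\hat P(u)/\hat P(u+1)\}=\alpha+O_{\mathbb P}(N^{-c}).$$

## 5 RELATED WORK

**Remainders in renewal theory.** Goldie (1991) obtains power-saving remainders under spread-out assumptions, which exclude finite support. Buraczewski et al. (2015) prove upper bounds by negative powers of $\log x$ under their own regularity conditions. Theorem 3(ii) is a lower bound of that shape. Boyer (2015) relates Diophantine conditions to zero-free regions, and shows that exponential convergence in the renewal theorem for *all* smooth compactly supported test functions forces Cramér's condition. That result does not decide the rate for the particular forcing term that a perpetuity generates.

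**Complex exponents.** De Calan et al. (1985) and Jögi et al. (1998) study complex exponents and log-periodic corrections for Kesten variables. The latter treat two-point multipliers by formal expansion and simulation. Kevei (2017) treats the arithmetic case and remarks on the difficulty of deciding whether the periodic factor is constant. We know of no earlier quantitative lower bound for the residues in Proposition 8, and no earlier determination of the constant in Theorem 1.

**Methods used here.** Locating roots by Diophantine approximation, as in Lemma 7, follows work on nonlattice self-similar strings (Lapidus & van Frankenhuijsen, 2006). Balancing the position of the roots against Gamma-function decay is the method of Flajolet et al. (2010), who obtain stretched-exponential errors for tries. The linearization of the Hill estimator is classical (Hsing, 1991) and also appears in [A]. The potential-theoretic tools are standard (Ransford, 1995).

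## 6 DISCUSSION AND CONCLUSION

For non-arithmetic finite-valued multipliers and almost all admissible probabilities, the Pareto limit in [A] admits no power-saving remainder. Its consistency theorem likewise admits no polynomial rate for the sequences in Theorem 4(ii). When the log-ratios are badly approximable, the upper and lower bounds agree up to a factor $1+o(1)$ in the exponent.

**Limitations.** When $\Lambda=0$ we prove a lower bound but do not identify the order of the remainder. We do not know whether $\mathcal E$ can be taken empty, and the proof certifies no individual probability vector. The results are asymptotic at fixed $d$ and $L$, and concern the surrogate rather than trained provers. Theorem 4 does not cover data-dependent $k$. By Proposition 5, it does not extend to all estimators.

## A PROOFS

Positive constants $c,C$ may change from line to line.

### A.1 TRANSFORMS AND ROOTS

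**A change of state.** Put $A_j=\rho_j^2$, $r=A_1$, $K=A_m$, and

$$\lambda=\frac1{1-r}+\frac1{K-1},\qquad X=\frac1\lambda\Big(R+\frac1{K-1}\Big)\ge1 .$$

In this coordinate the map $R\mapsto1+A_jR$ becomes

$$g_j(x)=A_jx+b_j,\qquad b_j=\frac{(1-r)(K-A_j)}{K-r}\in[0,1].$$

We have $g_1(1)=1$, $g_m(x)=Kx$ and $1\le g_j(1)\le K$. With the convention $0^s=0$, define

$$f_j(x)=g_j(x)^z-(A_jx)^z,\qquad D(z)=\sum_jp_j\,\mathbb Ef_j(X),\qquad \Psi(s)=\sum_jp_j|\rho_j-1|^s .$$

We treat three functions together:

$$T_Z(u)=\mathbb P(Z>e^u),\qquad T_H(u)=\int_u^\infty T_Z-\frac{T_Z(u)}\alpha,\qquad T_R(u)=\mathbb P(\sqrt R>e^u).$$

If $T$ is one of them, let $C_T$ be $C_Z$, $0$ or $C_R$, respectively, and put $\Delta_T(u)=e^{\alpha u}T(u)-C_T$. We abbreviate these remainders to $\Delta,\Delta_H,\Delta_R$. By (3), each is bounded on $\mathbb R$ and tends to zero at $+\infty$. Put $\hat T(s)=\int_{\mathbb R}e^{su}T(u)\,du$ for $0<\operatorname{Re}s<\alpha$.

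**Lemma 6** (Continuation)**.** *The transforms continue meromorphically to $0<\operatorname{Re}s<\alpha+2$, with*

$$\hat T_Z(s)=\frac{\mathbb E\chi^s}s\Big(\frac{\lambda^{s/2}\Psi(s)D(s/2)}{1-\psi(s)}+J_Z(s)\Big),\qquad \hat T_R(s)=\frac1s\Big(\frac{\lambda^{s/2}D(s/2)}{1-\psi(s)}+J_R(s)\Big), \tag{7}$$

*and $\hat T_H(s)=(1/s-1/\alpha)\hat T_Z(s)$. The functions $D(s/2),J_Z,J_R$ are holomorphic there, and are $O(|s|)$ on $\alpha/2\le\operatorname{Re}s\le\alpha+1$. The residue of $\hat T$ at $\alpha$ is $-C_T$.*

*Proof.* Suppose two positive variables are comparable to $X$ and differ by a bounded amount. Their $z$-th powers then differ by $O(|z|X^{\operatorname{Re}z-1})$. By (3), the expected difference is holomorphic for $0<\operatorname{Re}z<\alpha/2+1$ and is $O(|z|)$ on closed substrips.

Apply this to the pairs $(g_j(X),A_jX)$ and $(R,\lambda X)$, and to $(S,(a-1)^2\lambda X)$ on $\{a\ne1\}$. On $\{a=1\}$ we have $S=1$. The fixed-point equation for $X$ gives $(1-\psi(2z))\mathbb EX^z=D(z)$ for $0<\operatorname{Re}z<\alpha/2$. Now (7) follows from (2), since $\hat T_Z=\mathbb EZ^s/s$ and $\hat T_R=\mathbb ER^{s/2}/s$. Fubini's theorem gives $\hat T_H$. Finally, $(\alpha-s)\hat T(s)\to C_T$ as $s\uparrow\alpha$. □

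By Stirling's formula, for $\alpha/2\le\sigma\le\alpha+1$ and $|y|\ge1$,

$$|\mathbb E\chi^{\sigma+\mathrm iy}|=\frac{2^{\sigma/2}\,|\Gamma((d+\sigma+\mathrm iy)/2)|}{\Gamma(d/2)}\asymp|y|^{(d+\sigma-1)/2}e^{-\pi|y|/4}. \tag{8}$$

Call a sequence of indices $n\to\infty$ *resonant* if $\varphi_n\to0$ along it. This property does not depend on $p$.

**Lemma 7** (Roots near the critical line)**.** *Along a resonant sequence, $\psi(\cdot+\mathrm iy_n)\to\psi$ locally uniformly. For large $n$, the equation $\psi=1$ has exactly one root $s_n$ in a fixed small disc about $\alpha+\mathrm iy_n$, and*

$$s_n=\alpha+\mathrm iy_n+o(1),\qquad \operatorname{Re}s_n-\alpha=(1+o(1))Q(\varphi_n),\qquad\psi'(s_n)\to\mu. \tag{9}$$

*Conversely, any sequence of points $s$ with $\operatorname{Im}s\to+\infty$, $\alpha/2\le\operatorname{Re}s\le\alpha+o(1)$ and $\psi(s)\to1$ has the form $s_n+o(1)$ along a resonant sequence.*

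*Proof.* We have $\psi(\alpha+\mathrm iy_n+\zeta)=\sum_j\tilde p_j\exp(\mathrm i\varphi_{n,j}+\zeta\ell_j)$. Since $\mu>0$, the implicit function theorem gives a unique small $\zeta$ making this equal to one. Expansion to second order gives

$$\zeta=-\mathrm i\bar\varphi_n/\mu+Q(\varphi_n)+O(|\varphi_n|^3),$$

which proves (9).

For the converse, $|\psi(s)|\le\psi(\operatorname{Re}s)$ and $\psi<1$ on $(0,\alpha)$ force $\operatorname{Re}s\to\alpha$. Then $\sum_j\tilde p_j\cos(\ell_j\operatorname{Im}s)\to1$, so every phase tends to zero modulo $2\pi$. The first phase gives $\operatorname{Im}s=y_n+o(1)$, and the others give $\varphi_n\to0$. □

### A.2 LOWER BOUNDS FOR THE RESIDUES

Write $F_n(p)=\Psi(s_n)D(s_n/2)$.

**Proposition 8** (Polynomial non-cancellation)**.** *Fix a resonant sequence. For almost every $p\in\mathcal P$ there is $C<\infty$ such that $|F_n(p)|\ge y_n^{-C}$ for infinitely many $n$ in the sequence. If $m=2$, the exceptions have Hausdorff dimension zero.*

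*Proof.* Let $\mathcal P'$ be defined like $\mathcal P$, except that $p_2,\dots,p_{m-1}$ may vanish. It is convex. Its *edge* is the set of vectors in it supported on $\{1,m\}$.

**Step 1: a series for complex probabilities.** For a word $w=w_1\cdots w_q$, possibly empty, write $g_w=g_{w_1}\circ\dots\circ g_{w_q}$. Let $p_w$ and $A_w$ be the corresponding products. For complex $p$ with $\sum_jp_j=1$, consider

$$D(p,z)=\sum_jp_jf_j(1)+\sum_{j,l}\sum_wp_jp_wp_l\,\big[f_j(g_wg_l(1))-f_j(g_w(1))\big]. \tag{10}$$

For $p\in\mathcal P$ the series telescopes in the word length. Along the prefixes of a random infinite word, $g_w(1)$ increases to a copy of $X$. Since $f_j(x)=O(x^{\operatorname{Re}z-1})$ for fixed $z$, dominated convergence identifies the sum with $D(z)$ when $0<\operatorname{Re}z<\alpha/2+1$.

Let $\sigma=\operatorname{Re}z>0$, $|z|\ge1$ and $\xi=g_jg_wg_l(1)$. The bracket in (10) is a mixed second difference of $x\mapsto x^z$, with increments at most $K^2A_w$ and $1$. Its four arguments lie in $[r\xi/K^2,\xi]$. We may use the mean value theorem in neither, one or both increments. For every $\delta\in(0,1]$ the bracket is therefore at most

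$$C\xi^\sigma\min\Big(1,\frac{|z|A_w}\xi\Big)\min\Big(1,\frac{|z|}\xi\Big)\le C|z|^{2\delta}A_w^\delta\,\xi^{\sigma-2\delta} \tag{11}$$

in modulus, where $C$ depends only on $r$ and $K$.

If $|w|=q$, then $\xi\le K^2(q+1)\max_{0\le i\le q}A_{w_1}\cdots A_{w_i}$. For nonnegative weights $\bar p_j$, put $M(x)=\sum_j\bar p_jA_j^x$. Bounding the power of the maximum by a sum of powers gives, for $\tau\ge2\delta$,

$$\sum_{|w|=q}\bar p_wA_w^\delta\,\xi^{\tau-2\delta}\le K^{2\tau}(q+1)^{\tau+1}\max\{M(\delta),M(\tau-\delta)\}^q. \tag{12}$$

Take $\bar p_j=|p_j|$ and $\tau=\sigma$. At a real point $p\in\mathcal P'$ with $\sigma=\alpha/2$, the choice $\delta=\min(1,\alpha/8)$ makes the maximum in (12) smaller than one. This persists when $p$ is perturbed in the complex domain and $\sigma$ is perturbed slightly. In such a neighborhood, (10) is holomorphic and $O(|z|^2)$, uniformly in $\operatorname{Im}z$ for $|z|\ge1$.

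**Step 2: a half-plane estimate.** Take weights supported on $\{1,m\}$, given by

$$p_m(z)=\frac{1-r^z}{K^z-r^z},\qquad p_1(z)=1-p_m(z).$$

They satisfy $p_1r^z+p_mK^z=1$, so $2z$ is a root for these weights. Put $H(z)=D(p(z),z)$ and $\eta=r+(1-r)/K$. Note that $\max(r,1/K)<\eta<1$. We claim that, for some $\sigma_0>1$, $H$ is holomorphic near the half-plane $\sigma\ge\sigma_0$ and satisfies

$$|H(z)-1|\le|z|^{2/\sigma^3}\eta^{\sigma/2}\qquad(\sigma\ge\sigma_0). \tag{13}$$

Since $f_m=0$ and $g_1(1)=1$, only $j=1$ and $l=m$ contribute to (10). The first term is $p_1(1-r^z)=1+O(\eta^\sigma)$. If $w$ contains $i$ letters equal to $m$, then $g_w(K)\le K^{i+1}$, and hence $\xi\le\eta K^{i+1}$.

Choose $\delta=\sigma^{-3}$, $\tau=\sqrt\sigma$, $\bar p_1=|p_1|$ and $\bar p_m=|p_m|K^{\sigma-\tau}$. Then

$$|p_wp_m|\,\xi^{\sigma-\tau}\le\eta^{\sigma-\tau}\,\bar p_w\bar p_m .$$

Uniformly in $\operatorname{Im}z$, we have $\bar p_1=1+O(K^{-\sigma})$ and $\bar p_m=K^{-\tau}(1+O(r^\sigma))$. As $\sigma\to\infty$, this gives

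$$M(\delta)=1-(1+o(1))\,\delta\log(1/r),\qquad M(\tau-\delta)=1-(1+o(1))\,\delta\log K .$$

By (11) and (12), the sum over words is at most

$$C|z|^{2\delta}\eta^{\sigma-\tau}K^{2\tau}\sum_{q\ge0}(q+1)^{\tau+1}(1-c\delta)^q\le|z|^{2\delta}\eta^\sigma e^{C\sqrt\sigma\log\sigma}.$$

The convergence is locally uniform, which proves the claim.

For the same weights, uniformly in $\operatorname{Im}z$ as $\sigma\to\infty$,

$$\Psi(2z)=(1+o(1))(1-\rho_1)^{2z}+(1+o(1))(1-1/\rho_m)^{2z}.$$

Either the two bases are equal or one term dominates. After increasing $\sigma_0$, we may therefore assume that $|\Psi(2z)|\ge c$ on the strip $\sigma_0\le\sigma\le\sigma_0+1$.

**Step 3: a value that is not small near every height.** Fix $y\ge2$, and put $G(\zeta)=H(\sigma_0+\mathrm iy+\sqrt\zeta)$ for $\operatorname{Re}\zeta\ge0$. The argument $z$ of $H$ ranges over a sector in which $|z|\le y+2\sigma$. By (13), $G$ is bounded, and

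$$\log^+|G(\mathrm ix)|\le2\sigma^{-3}\log(y+2\sigma)+\eta^{\sigma/2},\qquad\sigma=\sigma_0+\sqrt{|x|/2}.$$

Thus $\int_{\mathbb R}\log^+|G(\mathrm ix)|\,dx\le C\log y$, with $C$ independent of $y$. The Poisson inequality for $\log|G|$ at a real point $b>0$ gives

$$\int_{\mathbb R}\frac{b^2}{b^2+x^2}\log^-|G(\mathrm ix)|\,dx\le C\log y-\pi b\log|G(b)| .$$

By (13), $b\log|G(b)|\to0$ as $b\to\infty$. Monotone convergence yields $\int\log^-|G(\mathrm ix)|\,dx\le C\log y$. Restricting this integral to $[0,\varepsilon^2]$, we find for each $\varepsilon\in(0,1)$ a point $z$ with

$$\operatorname{Re}z\ge\sigma_0,\qquad|z-\sigma_0-\mathrm iy|\le\varepsilon,\qquad|H(z)|\ge y^{-C/\varepsilon^2}. \tag{14}$$

**Step 4: propagation along a segment.** Let $p^t$, $0\le t\le1$, be a nondegenerate segment in $\mathcal P'$, extended affinely to complex $t$. By compactness and the implicit function argument of Lemma 7, there is a thin open rectangle $\Omega\supset[0,1]$ on which $\alpha(t)$ and, for large $n$, $s_n(t)$ are holomorphic. The root $s_n(t)$ is unique in a disc of fixed radius about $\alpha(t)+\mathrm iy_n$, and its distance from the center tends to zero uniformly. By Step 1, after shrinking $\Omega$, $F_n(p^t)$ is holomorphic and bounded by $y_n^3$ there for large $n$.

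We claim the following.

> Suppose that $|F_n(p^{t_n})|\ge y_n^{-C}$ for all large $n$ in a resonant sequence, with the $t_n$ in a compact subset of $\Omega$. Then the set of $t\in[0,1]$ at which $-\log|F_n(p^t)|/\log y_n\to\infty$ has Hausdorff dimension zero.

The functions $u_n(t)=3-\log|F_n(p^t)|/\log y_n$ are nonnegative and superharmonic, and $u_n(t_n)\le C+3$. If the Borel set in the claim had positive dimension, Frostman's lemma (Mattila, 1995) would give a probability measure $\varpi$ on it with $\sup_\zeta\int\log^+(1/|t-\zeta|)\,d\varpi(t)<\infty$.

Choose closed rectangles $\Omega'\subset\operatorname{int}\Omega''$ and $\Omega''\subset\Omega$, with $[0,1]$ and all $t_n$ in $\Omega'$. The Green function of $\Omega$ satisfies

$$\int G_\Omega(t,\zeta)\,d\varpi(t)\le C\,G_\Omega(t',\zeta)\qquad(t'\in\Omega',\ \zeta\in\Omega).$$

For $\zeta\in\Omega''$, the left side is bounded and $G_\Omega(t',\zeta)$ is bounded below. For other $\zeta$, this is Harnack's inequality.

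By the Riesz decomposition, $u_n$ is a Green potential plus a nonnegative harmonic function. The last display and Harnack's inequality give $\int u_n\,d\varpi\le Cu_n(t_n)\le C$. By Fatou's lemma, $\liminf u_n<\infty$ holds $\varpi$-almost everywhere. This contradiction proves the claim.

**Step 5: conclusion.** The real vector $p(\sigma_0)$ lies on the edge and has $\alpha=2\sigma_0$. Take any segment in the edge that starts there. Apply (14) with $y=y_n/2$ to obtain points $z_n$. Since $r^{\mathrm iy_n/2}=1$ and $K^{\mathrm iy_n/2}\to1$, we have $p(z_n)=p^{t_n}$ with $|t_n|=O(\varepsilon)+o(1)$.

Fix $\varepsilon$ small. For large $n$ the points $t_n$ lie in a compact subset of $\Omega$, and uniqueness of the root gives $s_n(t_n)=2z_n$. Step 2 and (14) now give $|F_n(p^{t_n})|\ge y_n^{-C}$, so Step 4 applies. Countably many such segments cover the edge, so the exceptions on the edge have dimension zero. This proves the case $m=2$.

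For $m>2$, fix one nonexceptional point of the edge. Pass to a subsequence along which $|F_n|\ge y_n^{-C}$ at that point. Step 4, with $t_n=0$, applies to every segment from that point into $\mathcal P$. The exceptional set is Borel and meets each such segment in a null set. Integration in polar coordinates finishes the proof. □

**The exceptional set.** Let $\mathcal L$ be the set of finite limit points of $y_n^{\nu/2}\varphi_n$. It is nonempty and independent of $p$, and $\kappa_*=\inf_{\mathcal L}Q$. Choose a countable dense subset of $\mathcal L$. For each of its points, choose a sequence of indices realizing that limit; this sequence is resonant. Let $\mathcal E$ be the union of the corresponding exceptional sets from Proposition 8. It has the size stated in Theorem 1.

For $p\notin\mathcal E$ there are then values $\kappa\ge\kappa_*$ arbitrarily close to $\kappa_*$, each with a resonant sequence satisfying

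$$\delta_n:=\operatorname{Re}s_n-\alpha=(\kappa+o(1))y_n^{-\nu},\qquad|F_n(p)|\ge y_n^{-C}. \tag{15}$$

### A.3 PROOF OF THE DECAY CONSTANT

We prove Theorem 1 for both $\Delta$ and $\Delta_H$.

**Upper bound on the remainder.** Let $T$ be $T_Z$ or $T_H$. There is nothing to prove if $\kappa_*=0$, so fix $0<\kappa<\kappa_*$. For all large $|y|$,

$$|1-\psi(\sigma+\mathrm iy)|\ge c|y|^{-\nu}\qquad(\alpha/2\le\sigma\le\alpha+\kappa|y|^{-\nu}). \tag{16}$$

Otherwise, by conjugate symmetry, there is a sequence $s$ in this region with $y\to+\infty$ and $y^\nu|1-\psi(s)|\to0$. Lemma 7 gives $s=s_n+o(1)$, and hence

$$|1-\psi(s)|=(\mu+o(1))|s-s_n|\ge(\mu+o(1))(\kappa_*-\kappa+o(1))y^{-\nu},$$

a contradiction.

By non-arithmeticity, $\alpha$ is the only root with $0<\operatorname{Re}s\le\alpha$. For small $\varepsilon_0>0$, it is therefore the only root between the line $\sigma=\alpha/2$ and the curve $\sigma=\alpha+\min(\varepsilon_0,\kappa|y|^{-\nu})$. By (7), (8) and (16), we can move the inversion integral $T(u)=(2\pi\mathrm i)^{-1}\int\hat T(s)e^{-su}ds$ from the line to the curve. For $u>0$ this gives

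$$|\Delta_T(u)|\le C\int_{\mathbb R}(1+|y|)^C\exp\{-\pi|y|/4-u\min(\varepsilon_0,\kappa|y|^{-\nu})\}\,dy .$$

The substitution $t=u/y^{1+\nu}$ shows that $\inf_{y>0}(\pi y/4+\kappa uy^{-\nu})=\Lambda_\kappa u^\vartheta$. For every $\varepsilon\in(0,1)$, the integral is thus $O(\exp\{-(1-\varepsilon)\min(\varepsilon_0u,\Lambda_\kappa u^\vartheta)\})$. Letting $\varepsilon\downarrow0$ and $\kappa\uparrow\kappa_*$ proves part (i).

For the lower bound we isolate one pole with a Gaussian window.

**Lemma 9** (Isolating a pole)**.** *Let $T$ be $T_Z$, $T_H$ or $T_R$. Let $s_n$ be the roots along a resonant sequence, or let $s_n\equiv\alpha$. Fix $C_1\ge1$. If $V\sim\mathcal N(u,v)$ with $u\ge1$ and $u/C_1\le v\le C_1u$, then, uniformly in large $n$,*

$$\mathbb E[e^{s_nV}T(V)]=-\operatorname{Res}_{s_n}\hat T+O(e^{-cu}).$$

*Proof.* Parseval's identity gives, for small $\varepsilon>0$,

$$\mathbb E[e^{s_nV}T(V)]=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\alpha-\varepsilon}\hat T(s)\exp\{(s_n-s)u+(s_n-s)^2v/2\}\,ds .$$

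Fix $h>0$ small, and then take $\varepsilon$ much smaller than $h^2/C_1$. Consider the rectangle $|\operatorname{Re}s-\alpha|\le\varepsilon$, $|\operatorname{Im}(s-s_n)|\le h$. By the locally uniform convergence in Lemma 7, for large $n$ it contains no root except $s_n$, and $|1-\psi|\ge c$ on its boundary.

Replace the left side of the rectangle by its other three sides, which produces the residue term. By Lemma 6, $\hat T$ is bounded on the new contour, uniformly in $n$. On the right side, the real part of the exponent is at most $-\varepsilon u/2+2\varepsilon^2v\le-\varepsilon u/4$. Elsewhere $x=|\operatorname{Im}(s-s_n)|\ge h$, and the real part is at most

$$2\varepsilon u+2\varepsilon^2v-vx^2/2\le-vx^2/4 .$$

Integrating these bounds proves the lemma. □

**Lower bound on the remainder.** Let $p\notin\mathcal E$, take a sequence satisfying (15), and let $V\sim\mathcal N(u,u)$. Write

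$$e^{s_nV}T(V)=e^{(s_n-\alpha)V}\big(C_T+\Delta_T(V)\big).$$

For large $n$ we have $|\mathbb Ee^{(s_n-\alpha)V}|\le e^{-u}$. Fix $\varepsilon\in(0,1)$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{\delta_nV};\,|V-u|>\varepsilon u\big]\le\sqrt2\,e^{(\delta_n+\delta_n^2-\varepsilon^2/4)u}.$$

Since $\Delta_T$ is bounded and $0\le\delta_n\to0$, Lemma 9 gives, for large $n$ and all $u\ge1$,

$$|\operatorname{Res}_{s_n}\hat T|\le e^{(1+\varepsilon)\delta_nu}\sup_{|x-u|\le\varepsilon u}|\Delta_T(x)|+Ce^{-cu}. \tag{17}$$

For $T=T_Z$ or $T_H$, equations (7)–(9) and (15) bound the left side below by $\exp\{-\pi y_n/4-O(\log y_n)\}$. Take $u=ty_n^{1+\nu}$ with $t>0$ fixed, so that the last term in (17) is negligible. If $\Delta_T(x)=O(e^{-\beta x^\vartheta})$ with $\beta>0$, then taking logarithms and dividing by $y_n$ gives

$$\beta\,((1-\varepsilon)t)^\vartheta\le\pi/4+(1+\varepsilon)\kappa t .$$

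Let $\varepsilon\downarrow0$ and optimize over $t$ to obtain $\beta\le\Lambda_\kappa$. Letting $\kappa$ approach $\kappa_*$ proves part (ii). □

**Two values.** If $m=2$, then $Q(0,x)=\tilde p_1\tilde p_2\ell_1^2x^2/(2\mu^3)$ and $|\varphi_{n,2}|=2\pi\operatorname{dist}(n\omega,\mathbb Z)$. Hence

$$\kappa_*=8\pi^4\tilde p_1\tilde p_2\,\mathfrak l(\omega)^2/\mu^3 .$$

With $\vartheta=1/3$, (5) reads $\Lambda=\frac34(\pi^2\kappa_*)^{1/3}$. This proves Corollary 2. □

### A.4 PROOF OF OSCILLATION AND OF THE PERPETUITY BOUND

**Sign changes.** For $0<\operatorname{Re}s<\alpha$,

$$\int_0^\infty e^{(s-\alpha)u}\Delta(u)\,du=\hat T_Z(s)-\frac{C_Z}{\alpha-s}-\int_{-\infty}^0e^{su}T_Z(u)\,du .$$

The right side is holomorphic near $\alpha$. Landau's theorem states that the Laplace transform of a function of eventually constant sign is singular at its abscissa of convergence, when that is finite (Widder, 1941). If $\Delta$ were eventually nonnegative or eventually nonpositive, the left side would thus converge for $\operatorname{Re}s<\alpha+\varepsilon$, for some $\varepsilon>0$. This contradicts the poles $s_n$ supplied by (15).

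**Second-order regular variation.** The variable $Z$ has a positive density on $(0,\infty)$. So $U_0(t)=t^{-1/\alpha}U(t)$ is continuous, and it tends to $C_Z^{1/\alpha}$. A nonzero limit as in Theorem 3(i) would make $U_0(2t)-U_0(t)$ eventually nonzero, and hence of constant sign. Summing over $t,2t,4t,\dots$ shows that $U_0(t)-C_Z^{1/\alpha}$ would eventually have constant sign too. This is impossible, since $U_0(t)^\alpha-C_Z=\Delta(\log U(t))$.

**The perpetuity.** The function $\Psi$ is bounded near the line $\operatorname{Re}s=\alpha$, so (7) and (15) give $|\operatorname{Res}_{s_n}\hat T_R|\ge y_n^{-C}$. Apply (17) with $\varepsilon=1/2$ and $u=y_n^\nu$. Then $\delta_nu=O(1)$, and

$$\sup_{u/2\le x\le3u/2}|\Delta_R(x)|\ge u^{-C}$$

for large $n$. This proves Theorem 3(ii). □

### A.5 POOLED-TRACE ESTIMATION

Write $T=T_Z$ and $Y=\log Z$. The function $e^{\alpha u}\mathbb P(\sqrt S>e^u)$ is bounded, because $T(u)\ge\mathbb P(\chi>1)\,\mathbb P(\sqrt S>e^u)$. By (2), $e^{\alpha u}T(u)$ is its convolution with a Schwartz function, namely $e^{\alpha x}$ times the density of $\log\chi$. So $e^{\alpha u}T(u)$ has bounded first and second derivatives. As it converges, its first derivative tends to zero. Consequently $-T'/T\to\alpha$, and $\Delta_H$ is Lipschitz.

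Define $u_N$ by $NT(u_N)=k$, and put $\gamma(u)=T(u)^{-1}\int_u^\infty T$. When $k/N\to0$,

$$u_N=\alpha^{-1}\log(N/k)+O(1),\qquad\gamma(u)-\frac1\alpha=\frac{\Delta_H(u)}{C_Z+\Delta(u)}. \tag{18}$$

**Lemma 10** (Normal limit about the finite-level mean)**.** *If $k\to\infty$ and $k/N\to0$, there are numbers $v_N$, bounded away from zero and infinity, such that $\sqrt k\,(\hat\gamma_k-\gamma(u_N))/v_N\Rightarrow\mathcal N(0,1)$.*

*Proof.* Write $u=u_N$, and let $\mathsf n(x)$ count the pooled values of $Y$ above $x$. By independence across traces, the pooled sum of $g(Y)$ has variance at most $LN\,\mathbb Eg(Y)^2$ for any function $g$. Hence $\mathsf n(u)=k+O_{\mathbb P}(\sqrt k)$ and, for fixed $x$,

$$\mathsf n(u+x/\sqrt k)-\mathsf n(u)=-\alpha x\sqrt k+o_{\mathbb P}(\sqrt k).$$

By monotonicity this holds locally uniformly in $x$. Since $Y_{(k+1)}\le x$ exactly when $\mathsf n(x)\le k$, we obtain

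$$Y_{(k+1)}-u=\frac{\mathsf n(u)-k}{\alpha k}+o_{\mathbb P}(k^{-1/2}).$$

Substituting into $k\hat\gamma_k=\int_{Y_{(k+1)}}^\infty\mathsf n(x)\,dx$ gives

$$k(\hat\gamma_k-\gamma(u))=\sum_{i\le N/L}(W_i-\mathbb EW_i)+o_{\mathbb P}(\sqrt k),$$

where the $W_i$ are independent copies of $W=\sum_{t\le L}\{(Y_t-u)_+-\alpha^{-1}\mathbf 1(Y_t>u)\}$.

By (3), $\mathbb E|W|^q=O(T(u))$ for $q=1,2,4$. If $Y_1>u+1+L/\alpha$, then $W\ge1$, so $\mathbb EW^2\ge cT(u)$. Thus $\operatorname{Var}W\asymp T(u)$, and the sum has variance of order $k$. Its Lyapunov ratio is $O(1/k)$, which proves the lemma. □

**Proof of Theorem 4.** In part (i), $u_N\sim\alpha^{-1}\log N$ and $\operatorname{dec}(\Delta_H)\ge\Lambda>\beta$. By (18) the bias is $o(\epsilon_N(\beta))$, and Lemma 10 gives the result.

In part (ii), the increment condition gives $\log T(u_{N+L})-\log T(u_N)=O(1/k_N)$. Therefore $u_{N+L}-u_N=O(1/k_N)$. Fix $\Lambda<\beta'<\beta$. Since $\operatorname{dec}(\Delta_H)=\Lambda$, there are points $x\to\infty$ with $|\Delta_H(x)|\ge e^{-\beta'x^\vartheta}$.

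For each such $x$, take the first $N$ with $u_N\ge x$. Then $u_N-x=O(1/k_N)$, and (18) gives $x\le\alpha^{-1}\log N$ for large $x$. Since $\Delta_H$ is Lipschitz, along these sample sizes

$$|\gamma(u_N)-1/\alpha|\ge c\,\epsilon_N(\beta')-O(1/k_N).$$

Pass to a further subsequence on which $\sqrt{k_N}\,\epsilon_N(\beta)$ converges in $[0,\infty]$. If the limit is zero, Lemma 10 shows that $\hat\gamma_{k_N}$ lies in any deterministic interval of length $2\epsilon_N(\beta)$ with probability tending to zero. Otherwise $k_N^{-1/2}=O(\epsilon_N(\beta))=o(\epsilon_N(\beta'))$, and the error is at least $(c-o_{\mathbb P}(1))\epsilon_N(\beta')$. In both cases the probability in (ii) tends to one along the subsequence. □

**Proof of Proposition 5.** Let $x\in\{u,u+1\}$ and $V\sim\mathcal N(x-\alpha v,v)$. The mean of $V$ lies in $[u/2,u+1]$. Gaussian tilting and Lemma 9 with $s_n\equiv\alpha$ give

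$$\mathbb E\hat P(x)=e^{-\alpha x+\alpha^2v/2}\,\mathbb E[e^{\alpha V}T(V)]=e^{-\alpha x+\alpha^2v/2}\big(C_Z+O(N^{-c})\big).$$

In particular, $\mathbb E\hat P(x)\ge cN^{-1/2}$. The summands of $\hat P$ lie in $[0,1]$, so $\operatorname{Var}\hat P(x)\le L\,\mathbb E\hat P(x)/N$. Hence $\hat P(x)/\mathbb E\hat P(x)=1+O_{\mathbb P}(N^{-1/4})$. Taking the logarithm of the ratio at $u$ and $u+1$ completes the proof. □
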